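\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\har}{har}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Hb}{\Ent_{\mathrm{bin}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BIG}{\mathrm{BIG}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\rsum}{r^{\mathrm{sum}}}
\newcommand{\rdl}{r^{\mathrm{dl}}}
\newcommand{\rwait}{r^{\mathrm{wait}}}
\newcommand{\rquad}{r^{\mathrm{quad}}}

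\title{How Much Context Does Intrinsic Curiosity Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curious agent should be rewarded for what it learns about its environment. \citet{elmoznino2026} asked whether this quantity, the Bayesian information gain, can be computed from the predictions of a frozen in-context learner. They proved that every finite-horizon reward of this kind has nonzero bias in some Markov decision process, and argued that no practical one converges in general. We determine how large the bias must be. Suppose that a transition has at most $S$ outcomes, that it can be retried within about $D$ steps, and that the learner looks $n$ steps ahead. Then the minimax bias is $\Theta(\log(1+S/k^2))$, where $k=\lceil n/D\rceil$. The lower bound allows arbitrary counterfactual contexts, and it implies a loss for the trained policy. We also give rewards that converge in every finite environment where the transition recurs, using one forward pass and no masking. In Bayesian Experimental Design, classic learning progress turns out to be the first of a decreasing sequence of rewards that attains the optimal rate. Finally, we determine the minimax error when the learner is only approximately Bayesian.
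\end{abstract}

\section{Introduction}

How much of an agent's surprise is worth pursuing? Part of it is noise, and the rest is information about the environment. Bayesian information gain (BIG) isolates the second part \citep{lindley1956}, but it is defined through a posterior over latent parameters. A sequence model that learns in context never exposes this posterior. It only makes predictions.

\citet{elmoznino2026} studied whether predictions are enough. Their Theorem~1 says that no function of finitely many likelihoods of the observed trajectory is an unbiased estimator of BIG across Bayes-Adaptive Markov Decision Processes (BAMDPs). The theorem does not bound the bias, so it leaves several questions open. Is the bias negligible or large? Can it change the policy? Would invented contexts remove it? And how quickly can it be made to decay? Our contributions answer these questions:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
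\item We determine the minimax bias of prediction-based rewards up to universal constants, jointly in the lookahead, the number of outcomes and the return time. When the bias is large, we also find its leading constant (Theorem~\ref{thm:main}).
\item We give two single-pass rewards that converge to BIG in finite BAMDPs with recurring transitions. They need no mask, no mixing and no posterior consistency (Theorem~\ref{thm:revisit}).
\item In Bayesian Experimental Design (BED), we attain the optimal rate with one pass over copies of the last observation. The bias is of order $n^{-2}$, whereas that of the reward $\rsum$ of \citet{elmoznino2026} can be of order $n^{-1}$ (Theorem~\ref{thm:quad}).
\item We determine the minimax error for a learner with total variation error $\delta$, for every $\delta\le 1/4$ (Theorem~\ref{thm:inexact}).
\end{enumerate}

\section{Problem Setting and Notation}
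\label{sec:setting}

\paragraph{Environment.}
We use the model of \citet{elmoznino2026}, with finite state and action spaces. A parameter $\theta\sim p(\theta)$ is drawn once, and then $s_{t+1}\sim p(\cdot\mid s_t,a_t,\theta)$. Policies may be adaptive and randomized, but they see only the trajectory. Fix $t\ge2$ and a history $h_t=(s_1,a_1,\dots,s_{t-1},a_{t-1})$ of positive probability. Expectations are conditional on $h_t$ unless stated otherwise. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

\paragraph{Learner and objective.}
Until Section~\ref{sec:inexact}, the learner $\rho$ returns the exact posterior predictive on every context of positive probability. Let $P\coloneqq p(\cdot\mid s_{t-1},a_{t-1},\theta)$. This is a random distribution with mean $\rho(\cdot\mid h_t)$, and the target is
\begin{equation}\label{eq:big}
\BIG\coloneqq I(s_t;\theta\mid h_t)=\Ent\bigl(\rho(\cdot\mid h_t)\bigr)-\E\,\Ent(P).
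\end{equation}
The first term is the expected surprisal, so the difficulty lies in the aleatoric term $\E\,\Ent(P)$. The \emph{bias} of a reward $r_t$ is $\E\,r_t-\BIG$.

\paragraph{Trials.}
Let $\calC$ be a known set of state-action pairs that contains $(s_{t-1},a_{t-1})$ and whose members all have kernel $P$, whatever $\theta$ is. The singleton is always allowed. In BED the kernel ignores the state, so $\calC$ can contain every pair with action $a_{t-1}$. A time $\tau\ge t$ is a \emph{trial} if $(s_{\tau-1},a_{\tau-1})\in\calC$. We list the trials as $t=\tau_0<\tau_1<\cdots$, with $\tau_j=\infty$ if there is no such trial.

\begin{definition}[Class $\calM(S,D)$]
Let $S\ge2$ and $D\ge1$ be integers. An instance of $\calM(S,D)$ consists of a BAMDP, a history $h_t$, a set $\calC$ as above, a set $\calY$ of at most $S$ states that supports $P$ for every $\theta$, and a \emph{return policy} $\sigma$. The return policy must satisfy the following for every $\theta$: after any possible continuation of $h_t$ to a state $s_u$ with $u\ge t$, following $\sigma$ produces a trial in $\{u+1,\dots,u+D\}$ with probability at least $1/2$.
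\end{definition}

BED with $S$ outcomes has $D=1$. By Markov's inequality, any BAMDP with $S$ states qualifies if the uniform policy reaches a trial in expected time at most $D/2$, from every state and under every $\theta$. The dynamics between trials may depend on $\theta$ in any way.

\section{Prior Work on Estimating Information Gain}
\label{sec:prior}

\paragraph{In-context curiosity.}
The closest work is \citet{elmoznino2026}. Their impossibility theorem concerns the class $\calF$ of functions of finitely many likelihoods of the observed trajectory. It is proved with two priors that share their first moments, and our lower bound keeps this idea. They also analyze two rewards. The first, $\rsum$, measures how much the likelihood of the future drops when $s_t$ is masked. It converges to BIG in BED but not in general. They show that linear combinations of such masked log-ratios can converge in general only by marginalizing over a growing gap of unobserved states. The second, $\rdl$, is the learning progress of \citet{schmidhuber1991}, which they implement in BED by copying the last transition once.

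\paragraph{Uncertainty from joint predictions.}
\citet{johnson2024} and \citet{abbasi2024} detect epistemic uncertainty by predicting several responses to one input. \citet{ahdritz2024} estimate aleatoric entropy from $k$ independent labels by polynomial approximation. Their bound for binary Shannon entropy uses Jackson's theorem and decays more slowly than $1/k$. \citet{jayasekera2025} bound BIG from below with imagined auxiliary data, and \citet{fortini2026} estimate it through a predictive central limit theorem. These works treat non-temporal prediction.

\paragraph{Entropy estimation.}
\citet{paninski2003} studies the bias of entropy estimators as a problem of polynomial approximation. The best degree-$n$ approximation of $x\log x$ on $[0,1]$ has error of order $n^{-2}$ \citep[see][]{jiao2015}. For independent trials, an $O(S/n^2)$ upper bound and its optimality at $S=2$ therefore follow from classical results, and we do not claim them. The minimax mean squared error from samples has a different form, with leading term $(S/(n\log S))^2$ \citep{valiant2011,wu2016,jiao2015}. We borrow from \citet{wu2016} a change of measure that reduces $x\log x$ to $\log x$. Their two priors give sample laws that are close but unequal, which is not enough against a reward that reads exact probabilities. We obtain equal laws by stick-breaking. A $\sqrt S$ threshold like ours appears, up to logarithms, in the quantum query lower bound of \citet{bun2018}.

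\paragraph{Repeated visits.}
\citet{montgomery2014} observed that the harmonic number of the wait for a repeated symbol is an unbiased estimator of entropy. We truncate and extrapolate their estimator. The role of recurrence in identifying a mixture of Markov chains goes back to \citet{diaconis1980}. Comparing prediction errors across similar situations is a familiar form of learning progress \citep{oudeyer2007}, and Theorem~\ref{thm:revisit} ties a version of it to BIG.

\section{Approximating Information Gain With In-Context Learners}
\label{sec:theory}

Section~\ref{sec:rewards} defines the rewards, and Section~\ref{sec:limits} finds the smallest possible bias. Sections~\ref{sec:general} and~\ref{sec:bed} treat inexpensive rewards for general BAMDPs and for BED. Section~\ref{sec:inexact} drops the exactness of $\rho$.

\subsection{Predictive Rewards}
\label{sec:rewards}

\begin{definition}[Class $\calG_n$]
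A reward has \emph{lookahead} $n$, written $r_t\in\calG_n$, if it is a function of $(\calY,\calC,\sigma)$, of the observed trajectory up to $s_{t+n-1}$, and of the laws that $\rho$ assigns to $s_{1:t+n-1}$ under all action sequences.
\end{definition}

These laws determine the answer to every query within the horizon, whether its context is observed, masked or invented. In particular, every reward in $\calF$ lies in some $\calG_n$. We use three constructions.

\paragraph{Waiting-time reward.}
Let $\har(w)\coloneqq\sum_{i=1}^w1/i$, and let $U_{L-1}$ be the Chebyshev polynomial with $U_{L-1}(\cos\varphi)=\sin(L\varphi)/\sin\varphi$. For integers $L,b\ge1$, define coefficients $c_j$ and a score $\psi_{L,b}$ by
\begin{equation}\label{eq:psi}
\Phi(q)\coloneqq\frac{q\,U_{L-1}(\sqrt q)^2}{L^2}=\sum_{j=1}^Lc_jq^j,
\qquad
\psi_{L,b}(w)\coloneqq\sum_{j=1}^Lc_j\har\bigl(\min\{w,bj\}\bigr).
\end{equation}
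Let $W$ count the trials after $t$ that precede the first repeat of the outcome $s_t$. We set
\begin{equation}\label{eq:wait}
\rwait_t(L)\coloneqq-\log\rho(s_t\mid h_t)-\E_{\rho,\sigma}\bigl[\psi_{L,1}(W)\,\mathbf 1\{\tau_L\le t+n-1\}\bigm|h_t,s_t\bigr].
\end{equation}
The expectation is over continuations imagined by $\rho$ under $\sigma$. It uses lookahead $n$, because $\psi_{L,1}(W)$ is known after $L$ further trials.

\paragraph{Revisit rewards.}
Fix $J\ge1$ and let $\tau=\tau_J$ on the observed trajectory, which has length $T\ge t$. If $\tau\le T$, set
\begin{equation}\label{eq:revisit}
r^+_t\coloneqq\log\frac{\rho(s_\tau=s_t\mid h_\tau)}{\rho(s_t\mid h_t)},
\qquad
r^-_t\coloneqq\log\frac{\rho(s_\tau\mid h_\tau)}{\rho(s_t\mid h_t)}.
\end{equation}
Otherwise set both to zero. The first scores the old outcome with the prediction made at the later trial. The second is the drop in surprisal between the two trials.

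\paragraph{Quadrature reward.}
In BED, let $\nu$ be the law of the number $P(s_t)$ under $p(\theta\mid h_t,s_t)$. Its moments are predictions:
\begin{equation}\label{eq:moments}
\int z^j\,d\nu(z)=\rho\bigl(s_{t+1}=\dots=s_{t+j}=s_t\bigm|h_t,s_t,\ a_t=\dots=a_{t+j-1}=a_{t-1}\bigr).
\end{equation}
Let $\nu_m$ be the Gauss rule of $\nu$, that is, the unique probability measure with at most $m$ atoms that matches these moments for $j\le2m-1$. We set
\begin{equation}\label{eq:quad}
\rquad_t(m)\coloneqq\int\log z\,d\nu_m(z)-\log\rho(s_t\mid h_t).
\end{equation}

\subsection{Sharp Limits on Intrinsic Rewards}
\label{sec:limits}

Define the minimax bias
\[
B(S,D,n)\coloneqq\inf_{r_t\in\calG_n}\ \sup\ \bigl|\E\,r_t-\BIG\bigr|,
\]
where the supremum is over instances of $\calM(S,D)$ and over the agent's policy.

\begin{theorem}[Minimax bias]\label{thm:main}
For all $S\ge2$, $D\ge1$, $n\ge1$ and $t\ge2$, with $k=\lceil n/D\rceil$,
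\[
B(S,D,n)\asymp\log\Bigl(1+\frac S{k^2}\Bigr).
\]
Moreover, $B(S,D,n)=\bigl(\tfrac12+o(1)\bigr)\log(S/k^2)$ as $S/k^2\to\infty$. For $k\ge33$, the rate is attained by $\rwait_t(\lfloor(k-1)/32\rfloor)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $D\ge2$, the hard instances satisfy all the assumptions of \citet{elmoznino2026}, and their kernels are neither deterministic nor independent across time. Theorem~\ref{thm:main} therefore implies their Theorem~1. Letting $S$ grow shows more: over their class of BAMDPs, every reward in $\calF$ has \emph{infinite} worst-case bias. For $D=1$ and $t=2$ the hard instances are BED environments, so the obstruction is present without temporal structure.

A biased reward might still rank actions correctly. The same construction rules this out.

\begin{corollary}[Loss for the policy]\label{cor:policy}
Let $S\ge2$ and $2\le T\le Q$. There are two BAMDPs, with at most $S$ outcomes per transition, whose first $Q$ states have the same law under every policy and for which the following holds. Every policy falls short of the optimal expected total BIG up to time $T$ by $\gtrsim T\log(1+S/Q^2)$ in at least one of them.
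\end{corollary}

The proof is in Appendix~\ref{app:policy}. A training procedure that uses only episodes and contexts of length at most $Q$ behaves identically in the two BAMDPs, so it incurs this loss in one of them.

\paragraph{Transitions that never recur.}
Some condition on returns is needed. Let $s_t$ be uniform over $S$ states that all lead to one absorbing state. This could be pure noise with $\theta$ constant, or it could be that $s_t=\theta$. The two models have the same trajectory law at every length, but BIG is $0$ in one and $\log S$ in the other. The posterior is consistent in both. In the limit results of \citet{elmoznino2026}, consistency must therefore be read as applying to the data that remain once $s_t$ is masked.

\paragraph{Summary.}
To reach a small bias $\alpha$, a lookahead of order $D\sqrt{S/\alpha}$ is necessary and sufficient. No manipulation of a shorter context achieves it.

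\subsection{General BAMDP Setting}
\label{sec:general}

The expectation in \eqref{eq:wait} can have exponentially many terms. One sampled rollout has the same bias, but its value can be exponentially large in $L$. In contrast, the revisit rewards for all $t$ are read from the causal pass that already computes the surprisal.

\begin{theorem}[Bias of the revisit rewards]\label{thm:revisit}
Consider any finite BAMDP and any policy, and suppose that $P$ is supported on a fixed set of at most $S$ states. Let $\varepsilon=\Pr(\tau_J>T)$ and $\zeta=\varepsilon\log(S/\varepsilon)$, with $\zeta=0$ if $\varepsilon=0$. Then both
\[
\E\,r^+_t-\BIG\qquad\text{and}\qquad\BIG-\E\,r^-_t
\]
lie in the interval $\bigl[-\zeta,\ \log\bigl(1+\frac{S-1}J\bigr)+\zeta\bigr]$.
\end{theorem}

The proof is in Appendix~\ref{app:revisit}. If trials recur infinitely often almost surely, both biases tend to zero when $T\to\infty$ and $J\to\infty$ slowly enough. In $\calM(S,D)$ under $\sigma$, with $T=t+n-1$ and $k\ge5$, the choice $J=\lfloor(k-1)/4\rfloor$ gives bias $\lesssim\log(1+S/k)$.

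\paragraph{Summary.}
For finite environments with recurrence, there are easily implemented rewards that converge to BIG. This is compatible with the growing-gap theorem of \citet{elmoznino2026}, which covers only log-ratios formed by masking $s_t$.

\subsection{Bayesian Experimental Design Setting}
\label{sec:bed}

In BED the optimal rate is also inexpensive. One pass over $2m-1$ copies of the last transition gives the moments \eqref{eq:moments}. An eigenvalue problem of size at most $m$ then gives $\nu_m$ \citep{golub1969}.

\begin{theorem}[Bias of the quadrature reward]\label{thm:quad}
In BED with at most $S$ outcomes, for every observed $s_t$,
\[
\rdl_t=\rquad_t(1)\ge\rquad_t(2)\ge\dots\ge\KL\bigl(p(\theta\mid h_t,s_t)\,\|\,p(\theta\mid h_t)\bigr).
\]
Furthermore, $\rquad_t(m)\in\calG_{2m}$ and
\[
0\le\E\,\rquad_t(m)-\BIG\le\log\Bigl(1+\frac{S-1}{m^2}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:quad}. For comparison, take a single action, Bernoulli$(\theta)$ outcomes, a uniform posterior on $\theta$, and $T=t+n-1$. The bias of $\rsum_t$ is $-I(s_t;\theta\mid h_t,s_{t+1:T})$ \citep{elmoznino2026}. By Pinsker's inequality, its magnitude is at least
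\[
2\,\E\operatorname{Var}(\theta\mid h_t,s_{t+1:T})=\frac1{3(n+1)}.
\]
The bound of \citet{jayasekera2025} with $n-1$ auxiliary queries has the same gap. For $n=2m$, the bias of $\rquad_t(m)$ is at most $4/n^2$.

\paragraph{Summary.}
The bias of $\rdl$ can be removed at fixed $t$, at the optimal rate, without any further interaction with the environment.

\subsection{Inexact In-Context Learners}
\label{sec:inexact}

Call a learner $\hat\rho$ \emph{$\delta$-accurate} if its predictions at trials are supported on $\calY$ and, under every policy, its law for the $n$-step continuation of $h_t$ is within total variation $\delta$ of the exact law. To measure what the learner alone provides, we consider estimates computed from $h_t$, $(\calY,\calC,\sigma)$ and the predictions of $\hat\rho$ on these continuations, with no further real observations. Let $B_\delta(S,D,n)$ be their minimax absolute error for BIG, over $\calM(S,D)$ and all $\delta$-accurate learners.

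\begin{theorem}[Minimax error with an inexact learner]\label{thm:inexact}
For $0<\delta\le1/4$ and $k=\lceil n/D\rceil$,
\[
B_\delta(S,D,n)\asymp\log\Bigl(1+\frac{S}{k\,\min\{k,\log(k/\delta)\}}\Bigr)+\delta\log\frac S\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:inexact}. The ratio $S/k^2$ requires $\delta$ to be exponentially small in $k$. At polynomial accuracy it becomes $S/(k\log k)$, the ratio familiar from entropy estimation with samples.

\section{Discussion and Future Work}

The bias found by \citet{elmoznino2026} is governed by the number of retries that fit in the context, compared with the square root of the number of outcomes. Several questions remain.

\paragraph{Smaller reward classes.}
Our lower bound covers $\calF$, but our rewards lie outside it, because they test states for equality or query imagined continuations. We do not know whether the optimal rate is attainable from the values of observed likelihoods alone.

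\paragraph{Computation.}
We attain the optimal rate with one pass in BED. In general BAMDPs, our one-pass guarantee has $S/k$ in place of $S/k^2$. It is open whether polynomially many queries can close this gap.

\paragraph{Continuous states and trained models.}
Exact revisits typically do not occur in continuous spaces, so an extension would need some regularity of the kernel. We have also run no experiments. Long runs of copies may be unusual inputs for a trained model, and Theorem~\ref{thm:inexact} suggests that only small values of $m$ will be useful with such a model.

\appendix

\section{Assumptions for Theoretical Results}

The upper bounds use stationarity and the return policy through the following lemma.

\begin{lemma}[Trials]\label{lem:trials}
Under any policy, the process can be constructed together with variables $Y_0,Y_1,\dots$ that are i.i.d.\ with law $P$ given $\theta$, so that:
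\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $s_{\tau_j}=Y_j$ whenever $\tau_j<\infty$.
\item For $T\ge t$, given $\theta$, the variable $Y_j$ is independent of $(Y_0,\dots,Y_{j-1},h_{\min\{\tau_j,T\}})$.
\item In $\calM(S,D)$ under $\sigma$, fewer than $(k-1)/4$ trials occur in $\{t+1,\dots,t+n-1\}$ with probability at most $\varepsilon_k\coloneqq e^{-(k-1)/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $\theta$ from the posterior and draw the $Y_j$ in advance. Use the next unused $Y_j$ at each trial, and fresh randomness for all actions and all other transitions. This gives the correct law, together with (a) and (b). The window in (c) contains $\lfloor(n-1)/D\rfloor=k-1$ disjoint blocks of length $D$. Given the past, each contains a trial with probability at least $1/2$. The number of trials thus stochastically dominates $\mathrm{Bin}(k-1,1/2)$, and Hoeffding's inequality gives (c).
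\end{proof}

We repeatedly use $\log(1+ax)\le a\log(1+x)$ for $a\ge1$ and $x\ge0$, and $\log(1+S/k^2)\ge k^{-2}$ for $S\ge2$. For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$. The binary entropy function is $\Hb$.

\section{Proofs for Theoretical Results}

\subsection{Extrapolated Waiting Times}

Let $W=\min\{i\ge1:Y_i=Y_0\}-1$.

\begin{lemma}\label{lem:wait}
Let $\psi=\psi_{L,b}$ and $\beta=b(L^2+2)/3$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\psi(w)$ depends only on $\min\{w,bL\}$, equals $\har(w)$ for $w\le b$, and satisfies $|\psi(w)|\le6^L\har(bL)$.
\item $\E[\psi(W)\mid\theta,Y_0]=g(P(Y_0))$ for a polynomial $g$ of degree at most $bL$ such that
\[
0\le-\log z-g(z)\le\log\frac{1/z+\beta}{1+\beta}\qquad(0<z\le1).
\]
\item $0\le\Ent(P)-\E[\psi(W)\mid\theta]\le\log\bigl(1+\frac{S-1}{1+\beta}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Coefficients.}
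We have $\sum_jc_j=\Phi(1)=1$. The recurrence $U_{i+1}(x)=2xU_i(x)-U_{i-1}(x)$ shows that the absolute coefficients of $U_i$ sum to at most $(1+\sqrt2)^i$. Hence $\sum_j|c_j|\le6^L$, which proves (a).

\textbf{Step 2: A bound on $\Phi$.}
Let $\kappa=(L^2-1)/3$. We claim that
\begin{equation}\label{eq:csc}
L^2\csc^2(L\varphi)-\csc^2\varphi\ge\kappa\qquad(0<\varphi\le\pi/2,\ \sin L\varphi\ne0).
\end{equation}
The function $\omega(x)=\csc^2x-x^{-2}=\frac13+\frac{x^2}{15}+\cdots$ has nonnegative Taylor coefficients, so it increases on $(0,\pi)$. If $L\varphi<\pi$, the left side of \eqref{eq:csc} equals $L^2\omega(L\varphi)-\omega(\varphi)\ge(L^2-1)\omega(\varphi)\ge\kappa$. Otherwise $\sin\varphi\ge2\varphi/\pi\ge2/L$, and the left side is at least $3L^2/4$.

With $q=\cos^2\varphi$, inequality \eqref{eq:csc} gives $\Phi(q)\le q/(1+\kappa(1-q))$. This bound is trivial where $\Phi(q)=0$. Now take $q=(1-v)^b$ with $0<v<1$. Since $1/q\ge1+bv$,
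\begin{equation}\label{eq:phi}
0\le\Phi\bigl((1-v)^b\bigr)\le\frac1{1+(1+\kappa)(1/q-1)}\le\frac1{1+\beta v}.
\end{equation}

\textbf{Step 3: Integration.}
Condition on $\theta$ and $Y_0$, and put $z=P(Y_0)$. Then $\Pr(W\ge i)=(1-z)^i$, so
\[
\E\har(\min\{W,N\})=\sum_{i=1}^N\frac{(1-z)^i}i=\int_z^1\frac{1-(1-v)^N}v\,dv.
\]
Take $N=bj$ and sum against $c_j$. The result $g(z)$ has degree at most $bL$ and satisfies
\[
-\log z-g(z)=\int_z^1\frac{\Phi((1-v)^b)}v\,dv.
\]
By \eqref{eq:phi}, this lies between $0$ and $\int_z^1\frac{dv}{v(1+\beta v)}=\log\frac{1/z+\beta}{1+\beta}$, which proves (b). For (c), average over $Y_0$ using Jensen's inequality and $\E[1/P(Y_0)\mid\theta]\le S$.
\end{proof}

\subsection{Priors With Identical Predictions}

\begin{lemma}\label{lem:priors}
Let $K\ge3$ be odd, $0<\lambda\le1$, and $\xi=(S-1)\lambda/K^2$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,\lambda]$, with equal moments up to order $K$ and mean $\bar u>0$, with the following property. Draw $V_1,\dots,V_{S-1}$ independently from $\nu_i$, set $V_S=1$, and let $\Pi_i$ be the law of the distribution
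\[
P(y)=V_y\prod_{j<y}(1-V_j),\qquad y=1,\dots,S.
\]
Then $\Pi_0$ and $\Pi_1$ agree on all polynomials in $P$ of degree at most $K$, while
\[
\Delta\coloneqq\Pi_0(\Ent)-\Pi_1(\Ent)\gtrsim\log(1+\xi).
\]
As $\xi\to\infty$, the measures can be chosen so that $\Delta\ge(1-o(1))\log\xi$, uniformly in $K$ and $\lambda$.
\end{lemma}

\begin{proof}
Let $0<\eta\le1$ and $R\ge1$ be parameters, and set $\bar u=\lambda/(R+1)$.

\textbf{Step 1: A signed measure that annihilates polynomials.}
Put $d=K-1$ and $w=\eta^2/K^2$, and take the $K$ nodes
\[
z_j=w+(1-w)\sin^2\frac{j\pi}{2d},\qquad j=0,\dots,d.
\]
Let $\ell_j$ be their Lagrange basis polynomials and define $\Lambda(F)=F(0)-\sum_j\ell_j(0)F(z_j)$. This is the interpolation error at $0$, so it vanishes on polynomials of degree at most $d$.

The sign of $\ell_j(0)$ is $(-1)^j$. This is also the value at $z_j$ of $T_d\bigl(\frac{1+w-2z}{1-w}\bigr)$, where $T_d$ is the Chebyshev polynomial of the first kind. Therefore
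\[
A\coloneqq\sum_j|\ell_j(0)|=T_d\Bigl(\frac{1+w}{1-w}\Bigr)=\cosh\bigl(2d\artanh(\eta/K)\bigr)\le\cosh2\eta,
\]
where we used $\artanh x\le x/(1-x)$. The positive and negative parts of $\Lambda$ each have mass $(1+A)/2\le\cosh^2\eta$. Since $z_j\ge(j/d)^2$, we also have
\begin{equation}\label{eq:recip}
\sum_j\frac1{z_j}\le\frac{K^2}{\eta^2}+2d^2\le\frac{3K^2}{\eta^2}.
\end{equation}

\textbf{Step 2: Its value on the entropy.}
Change variables to $u=\bar u(1+Rz)\in[\bar u,\lambda]$, and consider
\[
f(u)\coloneqq\frac{\Hb(u)}u=-\log u+1-\sum_{j\ge1}\frac{u^j}{j(j+1)}.
\]
The interpolation remainder formula gives $\Lambda(F)=F^{(K)}(z^*)\prod_j(-z_j)/K!$ for some $z^*\in[0,1]$. Each $u^j$ has a nonnegative $K$-th derivative in $z$, and $K$ is odd. Thus $\Lambda(u^j)\le0$, and $\Lambda(f)\ge\Lambda(-\log u)$.

For $v>0$, the order-$K$ divided difference of $1/(z+v)$ at $0,z_0,\dots,z_d$ is $(-1)^K/\bigl(v\prod_j(z_j+v)\bigr)$. With \eqref{eq:recip}, this gives
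\[
\Lambda\Bigl(\frac1{z+v}\Bigr)=\frac1v\prod_j\frac{z_j}{z_j+v}\ge\frac{e^{-3K^2v/\eta^2}}v.
\]
Because $\Lambda$ annihilates constants,
\[
\Lambda(-\log u)=\int_{1/R}^\infty\Lambda\Bigl(\frac1{z+v}\Bigr)dv\ge E_1\Bigl(\frac{3K^2}{\eta^2R}\Bigr),
\qquad E_1(x)\coloneqq\int_x^\infty\frac{e^{-v}}v\,dv.
\]

\textbf{Step 3: Change of measure.}
Let $\mu_0$ and $\mu_1$ be the positive and negative parts of $\Lambda$, normalized to probability measures in the variable $u$. They share their moments up to order $K-1$. Following \citet{wu2016}, let $\nu_i$ equal $(\bar u/u)\,\mu_i(du)$ on $[\bar u,\lambda]$, and put its remaining mass at $0$. Then $\nu_i(u^j)=\bar u\,\mu_i(u^{j-1})$ for $j\ge1$. Both means are therefore $\bar u$, and the moments agree up to order $K$. Also $\nu_i(\Hb)=\bar u\,\mu_i(f)$.

\textbf{Step 4: Stick-breaking.}
A product of at most $K$ coordinates of $P$ has degree at most $K$ in each $V_j$. By independence, its expectation is the same under $\Pi_0$ and $\Pi_1$. The chain rule for entropy gives $\Ent(P)=\sum_{y<S}\Hb(V_y)\prod_{j<y}(1-V_j)$. Hence $\Pi_i(\Ent)=\mu_i(f)\bigl(1-(1-\bar u)^{S-1}\bigr)$, and Steps 1 and 2 yield
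\begin{equation}\label{eq:gap}
\Delta\ge\frac1{\cosh^2\eta}\;E_1\Bigl(\frac{3K^2}{\eta^2R}\Bigr)\,\Bigl(1-e^{-K^2\xi/(R+1)}\Bigr).
\end{equation}

\textbf{Step 5: Choice of parameters.}
Take $\eta=1$ and $R=3K^2(1+\xi)$. Integrating only up to $v=2$ gives
\[
E_1\bigl(1/(1+\xi)\bigr)\ge e^{-2}\log(2+2\xi)\gtrsim1+\log(1+\xi).
\]
The last factor of \eqref{eq:gap} is at least $1-e^{-\xi/(4+4\xi)}\gtrsim\xi/(1+\xi)$. Finally, $\frac\xi{1+\xi}\bigl(1+\log(1+\xi)\bigr)\ge\log(1+\xi)$ because $\log(1+\xi)\le\xi$. This proves the first bound.

For large $\xi$, take $\eta=1/\log\xi$ and $R=K^2\xi/\log\xi$. The first and last factors of \eqref{eq:gap} tend to one. Since $E_1(x)\ge\log(1/x)-1$ for $x\le1$, the middle factor is $E_1(3\log^3\xi/\xi)\ge(1-o(1))\log\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Step 1: The hard instances.}
Let $K$ be the least odd integer with $K\ge\max\{k,3\}$, so that $K\le3k$. Apply Lemma~\ref{lem:priors} with $\lambda=1$, which gives $\xi\ge S/(18k^2)$. Fix $0<\gamma\le1/2$. In the BAMDP $M_i$, the parameter is
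\[
\theta=(1-\gamma)P'+\gamma\,\mathrm{Unif}(\calY),\qquad P'\sim\Pi_i,\qquad\calY=\{1,\dots,S\}.
\]
There is a single action. A deterministic path of distinct states outside $\calY$ leads from $s_1$ to $s_{t-1}=x$, so $h_t$ has probability one. From $x$, the next state is drawn from $\theta$. The remaining transitions depend on $D$:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $D=1$, every state of $\calY$ also has kernel $\theta$, and $\calC$ consists of $x$ and these states. For $t=2$ this is a BED environment.
\item If $D\ge2$, then $\calC$ consists of $x$ alone. A state of $\calY$ stays in place with probability $\gamma$. Otherwise it follows a deterministic path through $D-2$ new states and then to $x$.
\end{itemize}
In both cases the instance lies in $\calM(S,D)$.

For $D\ge2$ we check the remaining assumptions of \citet{elmoznino2026}. Every kernel is non-deterministic, and $s_t$ and $s_{t+1}$ are dependent given $\theta$. The states reachable from $x$ form an irreducible aperiodic chain, which gives mixing. The prior has finite support and infinitely many draws from $\theta$ are observed. The posterior is therefore consistent, even if finitely many states are masked.

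\paragraph{Step 2: Lower bound.}
Trials are at least $D$ steps apart, so at most $k$ of them occur by time $t+n-1$. The probability of any path of that length is then a polynomial in $P'$ of degree at most $k$. By Lemma~\ref{lem:priors}, $s_{1:t+n-1}$ has the same law in $M_0$ and $M_1$. Every $r_t\in\calG_n$ thus has the same expectation in both.

By \eqref{eq:big}, the two values of BIG differ by an amount that tends to $\Delta$ as $\gamma\to0$. Hence $B(S,D,n)\ge\Delta/2$, and Lemma~\ref{lem:priors} gives both lower bounds.

\paragraph{Step 3: Upper bound.}
Since $0\le\BIG\le\log S$, the constant reward $\frac12\log S$ has absolute bias at most $\frac12\log S$. This proves both upper bounds when $k\le32$.

For $k\ge33$, let $L=\lfloor(k-1)/32\rfloor\ge k/64$. As $\rho$ is exact, its imagined continuations have the true marginal law under $\sigma$. By Lemmas~\ref{lem:trials}(c) and~\ref{lem:wait}(a), removing the indicator from \eqref{eq:wait} changes the expected reward by at most
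\[
6^L\har(L)\,\varepsilon_k\le12^Le^{-4L}\le e^{-L}.
\]
Lemma~\ref{lem:wait}(c) and \eqref{eq:big} now give
\[
-e^{-L}\le\E\,\rwait_t(L)-\BIG\le\log(1+3S/L^2)+e^{-L}.
\]
Since $e^{-L}\lesssim k^{-2}$, this is the claimed rate. Subtracting $\frac12\log(1+3S/L^2)$ from the reward leaves an absolute bias of at most $\frac12\log(S/k^2)+O(1)$ when $S\ge k^2$. \qed

\subsection{Proof of Corollary~\ref{cor:policy}}
\label{app:policy}

Take $\Pi_0,\Pi_1$ from Lemma~\ref{lem:priors}, with $\lambda=1$ and $K$ the least odd integer with $K\ge\max\{Q,3\}$. The first action selects a room $j\in\{0,1\}$. Whatever the later actions are, all later states have the form $(j,y)$, with $y$ drawn independently from $P^{(j)}$. The parameter $(P^{(0)},P^{(1)})$ has prior $\Pi_0\otimes\Pi_1$ in one BAMDP and $\Pi_1\otimes\Pi_0$ in the other. The first $Q$ states then have the same law in both.

By the chain rule, a room with prior $\Pi_i$ yields expected total BIG equal to $\Ent(s_{2:T})-(T-1)\Pi_i(\Ent)$. The first term does not depend on $i$. The worse room therefore loses $(T-1)\Delta$, and it is a different room in the two BAMDPs. Any policy selects it with probability at least $1/2$ in one of them. \qed

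\subsection{Proof of Theorem~\ref{thm:revisit}}
\label{app:revisit}

Write $\tau=\tau_J$. Let $\mathcal H$ be the $\sigma$-field generated by $Y_0,\dots,Y_{J-1}$ and $h_{\min\{\tau,T\}}$, and let $\bar P=\E[P\mid\mathcal H]$. The event $\{\tau\le T\}$ lies in $\mathcal H$. On this event $h_\tau$ determines $Y_0,\dots,Y_{J-1}$. The policy's probabilities cancel in Bayes' rule, so $\bar P=\rho(\cdot\mid h_\tau)$ there. We use the standard identity
\begin{equation}\label{eq:binom}
\E\frac1{1+\mathrm{Bin}(N,z)}=\frac{1-(1-z)^{N+1}}{(N+1)z}\le\frac1{(N+1)z}.
\end{equation}

\paragraph{Step 1: Scoring the old outcome.}
The variable $Y_0$ is $\mathcal H$-measurable, so conditional Jensen gives $\E\log\bar P(Y_0)\ge\E\log P(Y_0)=-\E\Ent(P)$. For the other direction, let $N_y=\#\{i<J:Y_i=y\}$. Given $\theta$ and $Y_0$, the count $N_{Y_0}-1$ has law $\mathrm{Bin}(J-1,P(Y_0))$. Therefore
\[
\E\frac{J\bar P(Y_0)}{N_{Y_0}}=\E\frac{JP(Y_0)}{N_{Y_0}}\le1,
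\qquad
\E\frac{N_{Y_0}}{JP(Y_0)}\le\frac{S+J-1}J.
\]
Apply Jensen's inequality to the logarithm of each ratio and add. This gives
\begin{equation}\label{eq:old}
0\le\E\log\bar P(Y_0)+\E\Ent(P)\le\log\Bigl(1+\frac{S-1}J\Bigr).
\end{equation}

\paragraph{Step 2: Scoring the new outcome.}
By Lemma~\ref{lem:trials}(b), $Y_J$ has law $P$ given $(\theta,\mathcal H)$, and law $\bar P$ given $\mathcal H$. Its expected log-loss under $\bar P$ is thus at least that under $P$, and at most that under the add-one rule $(N_y+1)/(J+S)$. The usual analysis of that rule, by Jensen's inequality and \eqref{eq:binom}, gives
\begin{equation}\label{eq:new}
0\le-\E\log\bar P(Y_J)-\E\Ent(P)\le\log\E\sum_y\frac{(J+S)P(y)^2}{N_y+1}\le\log\frac{J+S}{J+1}.
\end{equation}
The right side is at most $\log(1+(S-1)/J)$.

\paragraph{Step 3: Missing trials.}
Each of the variables $Z=1/\rho(Y_0\mid h_t)$, $1/\bar P(Y_0)$ and $1/\bar P(Y_J)$ is at least $1$ and has mean at most $S$. For the first and third, sum over outcomes. For the second, use $1/\bar P(Y_0)\le\E[1/P(Y_0)\mid\mathcal H]$. Jensen's inequality on the event $\{\tau>T\}$ then gives
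\[
0\le\E\bigl[\mathbf 1\{\tau>T\}\log Z\bigr]\le\zeta.
\]
It follows that $\E\,r_t^+$ is within $\zeta$ of $\E\log\bar P(Y_0)+\Ent(\rho(\cdot\mid h_t))$. The same holds for $r^-_t$ with $\bar P(Y_J)$ in place of $\bar P(Y_0)$. Combining this with \eqref{eq:big}, \eqref{eq:old} and \eqref{eq:new} proves the theorem. \qed

\paragraph{Remark.}
Under $\sigma$ with $J=\lfloor(k-1)/4\rfloor$ and $T=t+n-1$, Lemma~\ref{lem:trials}(c) gives $\zeta\le\varepsilon_k\log S+\sqrt{\varepsilon_k}$. Since $\log S\le\log(1+S/k)+\log k$, the bias is $\lesssim\log(1+S/k)$.

\subsection{Proof of Theorem~\ref{thm:quad}}
\label{app:quad}

The measure $\nu$ is carried by $(0,1]$. We use the existence of Gauss rules \citep[Section~1.4]{gautschi2004}: if a probability measure on $[0,1]$ has more than $m$ support points, then some probability measure with $m$ atoms in $(0,1)$ has the same moments up to order $2m-1$. If $\nu$ has at most $m$ support points, then $\nu_m=\nu$. The rule is unique, because a signed measure with at most $2m$ atoms whose moments of orders $0,\dots,2m-1$ vanish is zero. By \eqref{eq:moments}, $\rquad_t(m)\in\calG_{2m}$.

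\paragraph{Step 1: Monotonicity.}
Let $z_1,\dots,z_{m'}$ be the atoms of $\nu_m$. Let $G$ be the polynomial of degree at most $2m'-1$ that matches $\log$ and its derivative at these points. The even derivatives of $\log$ of positive order are negative, so the Hermite remainder formula gives $\log\le G$ on $(0,1]$. Any probability measure $\nu'$ on $(0,1]$ with the same first $2m-1$ moments as $\nu_m$ therefore satisfies
\[
\nu'(\log)\le\nu'(G)=\nu_m(G)=\nu_m(\log).
\]
Apply this to $\nu'=\nu_{m+1}$ and to $\nu'=\nu$. By Bayes' rule, $\nu(\log)-\log\rho(s_t\mid h_t)$ is the divergence in the theorem, and its mean is BIG. The rule $\nu_1$ is a point mass at $\E[P(s_t)\mid h_t,s_t]$, so $\rquad_t(1)$ is by definition $\rdl_t$.

\paragraph{Step 2: Rate.}
Take $g$ from Lemma~\ref{lem:wait} with $b=1$ and $L=2m-1$. Since $\log\le-g$ and $\deg g\le2m-1$, we have $\nu_m(\log)\le-\nu_m(g)=-\nu(g)$. Averaging over $s_t$ gives $\E\,\nu(g)=\E\,\psi_{L,1}(W)$. By Lemma~\ref{lem:wait}(c), the bias is at most $\log(1+(S-1)/(1+\beta))$. Finally, $1+\beta=(4m^2-4m+6)/3\ge m^2$. \qed

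\subsection{Proof of Theorem~\ref{thm:inexact}}
\label{app:inexact}

Write $\ell=\min\{k,\log(k/\delta)\}$ and $\Gamma=\log(1+S/(k\ell))$. Then $\log k\le\ell\le k$ and $\Gamma\ge k^{-2}$.

Both lower bounds use the environments of Appendix~\ref{app:main}, with new priors on $P'$ and with $\gamma\to0$. In these environments the continuation is a randomized function of $k$ independent draws from $P'$, and this function does not depend on the prior. Suppose that the laws of the $k$ draws under two priors are within total variation $\delta$. Then the exact learner for the first prior is $\delta$-accurate for both, so $B_\delta$ is at least half the difference in BIG.

\paragraph{Step 1: The term $\delta\log(S/\delta)$.}
Under the first prior, $P'$ is the point mass at $1$. Under the second, it is that point mass with probability $1-\delta$, and otherwise a point mass at a uniform element of $\{2,\dots,S\}$. The laws of the draws are within $\delta$. The values of BIG differ by $\Hb(\delta)+\delta\log(S-1)\gtrsim\delta\log(S/\delta)$.

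\paragraph{Step 2: The term $\Gamma$.}
Let $K\ge3$ be the least odd integer with $K\ge\log_2(2k/\delta)$. If $K>k$, then $\ell\asymp k$, and the priors of Theorem~\ref{thm:main} suffice. Otherwise $K\lesssim\ell$, and we apply Lemma~\ref{lem:priors} with $\lambda=K/(11k)$. This gives $\xi=(S-1)/(11kK)$ and $\Delta\gtrsim\Gamma$. It remains to bound the total variation.

Generate the $k$ draws in stages. At stage $y<S$, each unassigned draw receives the value $y$ with probability $V_y$. Suppose that $N\le k$ draws are unassigned, and expand the probability of each assignment pattern in powers of $V_y$. Summed over patterns, the absolute coefficients of $V_y^j$ total $\binom Nj2^j$. The $j$-th moments of $\nu_0$ and $\nu_1$ agree for $j\le K$, and differ by at most $\bar u\lambda^{j-1}$ for $j>K$. The two laws of this stage are therefore within total variation
\[
\frac12\sum_{j>K}\binom Nj2^j\bar u\lambda^{j-1}\le\bar uN\sum_{i\ge K}\frac{(2k\lambda)^i}{i!}\le\bar uN\,2^{1-K}.
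\]
The last step uses $i!\ge(i/e)^i$ and $2e/11<1/2$. At stage $y$ the mean of $N$ is $k(1-\bar u)^{y-1}$. Coupling the stages one after another bounds the total variation by $k2^{1-K}\le\delta$.

\paragraph{Step 3: The estimator.}
If $k$ is below any fixed constant, a constant estimate has error at most $\log S\lesssim\Gamma$. We may thus assume that $k$, and hence $\ell$, is large. Set
\[
L=\lfloor\ell/200\rfloor,\qquad N=\lfloor(k-1)/8\rfloor,\qquad b=\lfloor N/L\rfloor,\qquad\psi=\psi_{L,b}.
\]
Let $w_i$ be the number of draws strictly between $Y_i$ and its next repeat, capped at $bL\le N$. Define
\[
\Psi=\frac1N\sum_{i=0}^{N-1}\psi(w_i),
\]
which is a function of $Y_0,\dots,Y_{2N-1}$. Since $bL^2\gtrsim k\ell$, Lemma~\ref{lem:wait} gives
\begin{equation}\label{eq:Psi}
\bigl|\E[\Psi\mid\theta]-\Ent(P)\bigr|\lesssim\Gamma,
\qquad
\|\psi\|_\infty\le6^L(1+\log k)\lesssim e^{\ell/50}.
\end{equation}
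For a function $Z$ on $\calY^{2N}$, applied to the first $2N$ trial outcomes, consider the estimate
\[
\Ent\bigl(\hat\rho(\cdot\mid h_t)\bigr)-\E_{\hat\rho,\sigma}\bigl[Z\,\mathbf 1\{\tau_{2N-1}\le t+n-1\}\bigr].
\]
Two distributions on $S$ points within total variation $\delta\le1/2$ have entropies within $\delta\log(S-1)+\Hb(\delta)$ \citep{audenaert2007}. Together with Lemma~\ref{lem:trials}(c), this bounds the error by a constant times
\begin{equation}\label{eq:error}
\delta\log(S/\delta)+(\delta+\varepsilon_k)\|Z\|_\infty+\bigl|\E Z-\E\Ent(P)\bigr|.
\end{equation}
Since $\log S\le\Gamma+2\log k$, we have $\varepsilon_k\log S\lesssim\Gamma$. The middle term is therefore of the required order whenever $\|Z\|_\infty\lesssim\log S$.

\paragraph{Step 4: Choice of $Z$.}
\emph{Case $\delta\le k^{-4}$.} Take $Z=\Psi$. Here $\ell\le\frac54\log(1/\delta)$, so $\delta\|Z\|_\infty\lesssim\delta^{39/40}\le k^{-2}$. Also $\varepsilon_k\|Z\|_\infty\lesssim\varepsilon_ke^{k/50}\lesssim k^{-2}$. The last term of \eqref{eq:error} is $\lesssim\Gamma$ by \eqref{eq:Psi}.

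In the remaining cases $\delta>k^{-4}$. Then $\ell\le5\log k$ and $\|\psi\|_\infty\lesssim k^{1/10}$.

\emph{Case $S\ge k^{3/4}$.} Let $Z$ be $\Psi$ clipped to $[0,\log S]$. Clipping does not increase the distance to $\Ent(P)$. Changing one draw alters at most three of the $w_i$: its own, and those of the previous occurrences of its old and new values. The Efron--Stein inequality gives $\operatorname{Var}(\Psi\mid\theta)\le36\|\psi\|_\infty^2/N$. Hence $|\E Z-\E\Ent(P)|\lesssim\Gamma+k^{-2/5}$. This is $\lesssim\Gamma$, because $\Gamma\gtrsim k^{-1/4}/\log k$.

\emph{Case $S<k^{3/4}$.} Take $Z=\Psi$. By \eqref{eq:Psi}, it suffices to show that $\|\Psi\|_\infty\lesssim\log S$. Among indices $i$ with the same value of $Y_i$, the sets $\{i+1,\dots,i+w_i\}$ are disjoint subsets of $\{1,\dots,2N-1\}$. The average of the $w_i$ is thus at most $2S$. The terms with $w_i\le b$ equal $\har(w_i)\le1+\log(1+w_i)$, so by concavity they contribute between $0$ and $1+\log(1+2S)$ to $\Psi$. The other terms form a fraction at most $2S/b\lesssim k^{-1/4}\log k$ of the total. Each has magnitude $\lesssim k^{1/10}$, so together they contribute $O(1)$.

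In every case, \eqref{eq:error} is $\lesssim\Gamma+\delta\log(S/\delta)$. \qed

\end{document}
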